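# Noise Rejection by the Error Whitening Criterion: A Pythagorean Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao, Erdogmus, and Principe showed that their error whitening criterion (EWC) identifies a linear system without bias from stationary data in uncorrelated white noise. The filter must be long enough, and at the chosen lag the symmetrized correlation matrix must vanish for the input noise and be invertible for the clean input. We prove this theorem at full strength from the Pythagorean identity: the noise adds a power σ² to the error and 2σ² to its lagged difference, and the criterion cancels one against the other. No normal equations, input–output correlations, or error autocorrelations are needed. We also show by example that the convergence theorem stated for the EWC-LMS algorithm in noise is false, and we prove convergence of the mean weights for a modified update that uses independent samples and a small step size.**

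***Index Terms*—Error whitening, errors in variables, LMS, orthogonality, system identification.**

## I. INTRODUCTION

A linear filter trained by mean squared error (MSE) on a noisy input is generally biased. The weights amplify the input noise, so the cost penalizes them even when they are correct. Total least squares [3] removes this bias when the relative noise powers are known. The instrumental variables (IV) method [4] removes it by correlating the error with a signal that is orthogonal to the noise. Rao, Erdogmus, and Principe [1], [2] instead subtract from the MSE half the power of a lagged difference of the error. Their main result, the noise rejection theorem [1, Th. 2], identifies the stationary point of this cost with the true weight vector. They prove it by solving the normal equations and evaluating each noisy correlation in the solution.

In this paper, we cancel the noise in the scalar cost, after which there is nothing to solve. The ingredients are classical. The doubling of white noise power under differencing underlies the variance estimator of von Neumann *et al.* [5]. Griliches and Hausman [6] used the unequal effect of differencing on signal and noise to remove errors-in-variables bias from panel regressions. Making a noisy objective agree on average with a clean one is the principle of corrected scores [7]. Our contribution is to reduce the noise rejection theorem to this one cancellation.

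Section II contains the complete proof, and Section III lists some consequences. Section IV concerns the other main claim of [1], the convergence of EWC-LMS in noise. Section V compares our proof with earlier arguments, including a short one that can be assembled from remarks in [1].

## II. THE CRITERION AND ITS SOLUTION

Let $d_k=\mathbf x_k^T\mathbf w_T$, where $\mathbf x_k,\mathbf w_T\in\mathbb R^n$. A true system shorter than the filter is covered by appending zeros to $\mathbf w_T$. We observe $\hat{\mathbf x}_k=\mathbf x_k+\mathbf v_k$ and $\hat d_k=d_k+u_k$. Fix a time $k$ and a lag $L$, and write $\dot a_k=a_k-a_{k-L}$ for any signal $a$. With the error $e_j=\hat d_j-\hat{\mathbf x}_j^T\mathbf w$, the EWC cost is

$$J(\mathbf w)=E[e_k^2]+\beta E[\dot e_k^2].\tag{1}$$

Its *optimal solution* is its stationary point, which need not be a minimum.

All signals have finite second moments. We use the standing assumptions of [1], some of which enter there tacitly through its equation (6).

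- **A1.** The sequences $\mathbf x$, $\mathbf v$, and $u$ are mutually orthogonal, that is, all their cross-correlations vanish.
- **A2.** The moments $\sigma_u^2=E[u_j^2]$ and $\mathbf V=E[\mathbf v_j\mathbf v_j^T]$ do not depend on $j$, and $E[u_ku_{k-L}]=0$.
- **A3.** The moment $E[\mathbf x_j\mathbf x_j^T]$ does not depend on $j$.

The noise powers and the matrix $\mathbf V$ are arbitrary. As in [1], put $\mathbf R=E[\mathbf x_k\mathbf x_k^T]$, $\mathbf S=E[\dot{\mathbf x}_k\dot{\mathbf x}_k^T]$, and

$$\mathbf R_L=E[\mathbf x_k\mathbf x_{k-L}^T+\mathbf x_{k-L}\mathbf x_k^T],\qquad 
\mathbf V_L=E[\mathbf v_k\mathbf v_{k-L}^T+\mathbf v_{k-L}\mathbf v_k^T].$$

***Theorem 1 (Noise Rejection [1, Th. 2]):*** Assume A1–A3. Let $\beta=-1/2$ and $\mathbf V_L=\mathbf 0$, and let $\mathbf R_L$ be invertible. Then $\mathbf w_T$ is the unique stationary point of $J$.

*Proof:* Put $\mathbf h=\mathbf w_T-\mathbf w$ and $z_j=u_j-\mathbf w^T\mathbf v_j$. By A1 and A2, the $z_j$ are orthogonal to $\mathbf x$, have a common power $\sigma^2$, and satisfy $E[z_kz_{k-L}]=\frac12\mathbf w^T\mathbf V_L\mathbf w=0$. Thus

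$$e_k=\mathbf h^T\mathbf x_k+z_k\qquad\text{and}\qquad \dot e_k=\mathbf h^T\dot{\mathbf x}_k+z_k-z_{k-L}$$

are sums of orthogonal terms, and the Pythagorean identity gives

$$J(\mathbf w)=(\mathbf h^T\mathbf R\mathbf h+\sigma^2)-\tfrac12(\mathbf h^T\mathbf S\mathbf h+2\sigma^2)=\tfrac12\mathbf h^T(2\mathbf R-\mathbf S)\mathbf h.\tag{2}$$

This quadratic form is stationary at $\mathbf h=\mathbf 0$. It has no other stationary point, because expanding $\mathbf S$ under A3 gives $2\mathbf R-\mathbf S=\mathbf R_L$, which is invertible. □

The theorem covers both structures treated in [1]. For a linear combiner with temporally white input noise, $\mathbf V_L=\mathbf 0$ whenever $L\ge1$. For an $n$-tap FIR filter with white input noise, it holds whenever $L\ge n$, since $\mathbf v_k$ and $\mathbf v_{k-L}$ then have no sample in common.

## III. SOME CONSEQUENCES OF THE PROOF

Throughout this section, we assume A1, A2, and $\mathbf V_L=\mathbf 0$.

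*1) Shape of the Cost:* Under A3 and with $\beta=-1/2$, equation (2) gives

$$\nabla J(\mathbf w)=\mathbf R_L(\mathbf w-\mathbf w_T),\tag{3}$$

whether or not $\mathbf R_L$ is invertible. The stationary set is $\mathbf w_T+\ker\mathbf R_L$, so invertibility is also necessary for uniqueness. In the invertible case, $\mathbf w_T$ is a minimum, a maximum, or a saddle according as $\mathbf R_L$ is positive definite, negative definite, or indefinite.

*2) Other Values of β:* Since $\sigma^2=\sigma_u^2+\mathbf w^T\mathbf V\mathbf w$, the same two orthogonal sums give

$$J(\mathbf w)=\mathbf h^T(\mathbf R+\beta\mathbf S)\mathbf h+(1+2\beta)(\sigma_u^2+\mathbf w^T\mathbf V\mathbf w).\tag{4}$$

Hence $\nabla J(\mathbf w_T)=2(1+2\beta)\mathbf V\mathbf w_T$. With a clean input, $\mathbf w_T$ is stationary for every $\beta$, as in [1, Lemma 2]. If $\mathbf V\mathbf w_T\ne\mathbf 0$, it is stationary only for $\beta=-1/2$.

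*3) Noise Rejection Without Whitening:* Equation (2) does not use A3. For $\beta=-1/2$, the true weights are therefore a stationary point even when the input is nonstationary. They are the only one exactly when $2\mathbf R-\mathbf S$, evaluated at time $k$, is invertible.

For example, take $n=1$, $x_k=1$, and $x_{k-L}=0$. Then $J(w)=\frac12(w_T-w)^2$ identifies the system, although $E[e_ke_{k-L}]=0$ for every $w$. The criterion can thus succeed when the lag-$L$ error autocorrelation carries no information.

## IV. STOCHASTIC ADAPTATION: THE EWC-LMS ALGORITHM

Let $\beta=-1/2$ and define

$$c_k=e_k^2-\tfrac12\dot e_k^2,\qquad \mathbf g_k=e_k\hat{\mathbf x}_k-\tfrac12\dot e_k\dot{\hat{\mathbf x}}_k .$$

With both errors evaluated at the current weights, the EWC-LMS rule of [1] is

$$\mathbf w_{k+1}=\mathbf w_k+\eta_k\operatorname{sign}(c_k)\,\mathbf g_k.\tag{5}$$

It is asserted in [1, Th. 4] that (5) converges in the mean to the EWC solution whenever

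$$0<\eta_k<\frac{2\,|E[c_k]|}{E\|\mathbf g_k\|^2}.\tag{6}$$

This assertion fails, even for arbitrarily small constant step sizes.

***Theorem 2 (Counterexample):*** Let $n=L=1$, $x_k=1$, $w_T=1$, and $u_k=0$, and let the $v_k$ be independent and uniform on $\{-1,1\}$. The hypotheses of Theorem 1 hold, so the EWC solution is $1$. For any fixed $w_0\in[0,3/4]$ and any step sizes $0<\eta_k\le1/50$, condition (6) holds at every step, yet $w_k\in[0,3/4]$ for all $k$ on every sample path.

*Proof:* A1–A3 are immediate, $V_L=0$, and $R_L=2$. At weight $w$ there are four cases.

| $(\hat x_k,\hat x_{k-1})$ | $c_k$ | $g_k$ |
|---|---|---|
| $(0,0)$ | $1$ | $0$ |
| $(2,0)$ | $2(1-w)^2-1$ | $2-2w$ |
| $(0,2)$ | $1-2w^2$ | $2w$ |
| $(2,2)$ | $(1-2w)^2$ | $2-4w$ |

On $[0,3/4]$ we have $|g_k|\le2$, so one update moves the weight by at most $0.04$. In every row, $\operatorname{sign}(c_k)g_k$ is nonnegative for $w\in[0,0.04]$ and nonpositive for $w\in[0.71,0.75]$. The weight therefore never leaves $[0,3/4]$.

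The first two entries of the $c_k$ column average to $(1-w)^2$, and so do the last two. Since $\hat x_k$ is independent of the past,

$$E[c_k\mid\text{past}]=(1-w_k)^2\ge1/16.$$

Similarly, $0<E[g_k^2\mid\text{past}]\le4$. The right side of (6) is thus at least $1/32$, which exceeds $1/50$. This holds whether its expectations are read as conditional on the past, as unconditional, or as taken with the weight frozen. □

The gap in [1] occurs in the passage to its equation (13), where $E[\operatorname{sign}(c_k)\mathbf h_k^T\mathbf g_k]$ is replaced by $E|\mathbf h_k^T\mathbf g_k|$. Here $\mathbf h_k=\mathbf w_T-\mathbf w_k$. For clean data, $\mathbf h_k^T\mathbf g_k=c_k$ and the replacement is valid. In noise, the two signs can differ.

*A Modified Update:* Saddle points can be handled without a sign by double sampling, a device used in Baird's residual gradient method [8]. Call $(\hat{\mathbf x}_k,\hat{\mathbf x}_{k-L},\hat d_k,\hat d_{k-L})$ a *snapshot*. At iteration $t$, draw two copies of the snapshot, independent of each other and of all earlier draws. Compute $\mathbf g$ at $\mathbf w_t$ from the first, and compute

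$$\mathbf M=\hat{\mathbf x}_k\hat{\mathbf x}_k^T-\tfrac12\dot{\hat{\mathbf x}}_k\dot{\hat{\mathbf x}}_k^T$$

from the second. Then set

$$\mathbf w_{t+1}=\mathbf w_t+\eta\,\mathbf M\mathbf g.\tag{7}$$

The product $\mathbf M\mathbf g$ takes $O(n)$ operations, since $\mathbf M$ need not be formed.

***Theorem 3:*** Assume the hypotheses of Theorem 1 and the independent sampling just described. If $0<\eta<8/\|\mathbf R_L\|_2^2$, then (7) satisfies $E[\mathbf w_t]\to\mathbf w_T$ for every fixed $\mathbf w_0$.

*Proof:* The instantaneous cost $c_k$ is a quadratic polynomial in $\mathbf w$ with integrable coefficients. It has mean $J$, gradient $-2\mathbf g$, and Hessian $2\mathbf M$. By (3), $E[\mathbf g]=\frac12\mathbf R_L\mathbf h$ at any fixed weight, and $E[\mathbf M]=\frac12\mathbf R_L$. Independence shows inductively that $\mathbf w_t$ is integrable and that

$$E[\mathbf h_{t+1}]=\left(\mathbf I-\tfrac{\eta}{4}\mathbf R_L^2\right)E[\mathbf h_t].$$

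Since $\mathbf R_L$ is symmetric and invertible, the step-size condition puts every eigenvalue of this symmetric iteration matrix in $(-1,1)$. □

Theorem 3 concerns only the mean. It does not bound the variance or cover dependent snapshots from a single record.

## V. COMPARISON AND DISCUSSION

*1) The Published Proof:* The argument in [1] has four stages. It establishes a lagged Wiener–Hopf equation (Lemma 1), derives two closed forms for the noisy stationary point (Theorem 1), expresses six noisy correlations through clean ones (equation (6)), and substitutes. Section II uses none of these results. The cancellation, which is present in matrix form in [1, eq. (6)], becomes the scalar identity $\sigma^2-\frac12(2\sigma^2)=0$. Centering at $\mathbf w_T$ removes every input–output correlation vector.

*2) The Autocorrelation Route:* The shortest earlier argument known to us combines two other observations of the same authors (see also [2]). Stationarity of the error converts the cost into $E[e_ke_{k-L}]$, as noted after [1, eq. (16)]. That autocorrelation is evaluated as a quadratic form in [1, eq. (7)], which is also centered at $\mathbf w_T$. One then symmetrizes and differentiates. Differentiating before evaluating gives a symmetrized IV argument.

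This route is already short, and our saving over it lies in the ingredients more than in the length. To show that $\mathbf w_T$ is stationary, we need neither the conversion nor the input stationarity on which it rests. Assumption A3 enters only at the end, to express the uniqueness condition through $\mathbf R_L$. The example in Section III-3 separates the two arguments: equation (2) identifies the system there, while the error autocorrelation vanishes identically.

## VI. CONCLUSION

Under the assumptions of [1], the noise rejection theorem follows from adding the powers of orthogonal signals. The same computation shows that $\beta=-1/2$ is forced when $\mathbf V\mathbf w_T\ne\mathbf 0$, and that the noise still cancels when the clean input is nonstationary. The guarantee does not pass to the sign-based EWC-LMS rule under its published step-size condition. A double-sampling update converges in the mean for independent snapshots and small steps. Its behavior on dependent data is not settled here.
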